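\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\hole}{{?}}
\newcommand{\prop}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\s}[1]{\mathsf{#1}}
\DeclareMathOperator{\defect}{def}
\DeclareMathOperator{\val}{val}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}

\begin{document}
\title{How wrong can an LTL sketch be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A sketch is a formula of Linear Temporal Logic (LTL) with placeholders, which are to be filled so that the formula fits a sample of positive and negative examples. Some sketches can be completed for every sample, while others force mistakes. We study the \emph{defect} of a sketch: the fraction of examples that its best completion misclassifies, in the worst case over all samples.
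We show that the defect cannot be approximated. For every small $\eta>0$, it is undecidable whether it is at most $\eta$ or at least $1-\eta$, even with one proposition and one repeated placeholder. If the only placeholder stands for a formula and occurs once, the defect is $0$, $1/2$ or $1$ and can be computed. Two occurrences make it uncomputable.
In contrast, it is decidable whether the defect is exactly zero, that is, whether no sample refutes the sketch. This problem is PSPACE-complete when the only placeholder stands for a formula. It becomes 2EXPTIME-complete when a second placeholder of any type is added, and a refutation may then need triply exponentially many examples.
\end{abstract}

\section{Introduction}\label{sec:intro}

Formal verification is only as good as the specification being verified, and temporal specifications are hard to write. Lutz, Neider, and Roy~\cite{LNR} proposed to divide this task between the engineer and a tool. The engineer writes a \emph{sketch}, an LTL formula in which some subformulas or operators are replaced by placeholders, and supplies executions that should be allowed or forbidden. The tool fills the placeholders so that the result fits these examples. They showed that deciding whether a given sketch can be completed for a given sample is in NP.

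A sketch, however, is a commitment made before all the data are known. The sketch $\hole$ commits to nothing, since every sample is consistent with some formula. The sketch $\G\hole$ cannot accept a word and reject one of its suffixes, so two examples refute it~\cite[Example~1]{LNR}. Still, one of its completions $\G\,\mathit{true}$ and $\G\,\mathit{false}$ is right on at least half of any sample. This suggests a question about the sketch alone: how many mistakes can it force? We call the worst-case fraction of misclassified examples the \emph{defect} of the sketch. Thus $\hole$ has defect $0$, and $\G\hole$ has defect $1/2$. Sections~\ref{sec:prelim} and~\ref{sec:problem} contain the definitions.

In Section~\ref{sec:approx}, we show that the defect cannot be approximated. No algorithm distinguishes the sketches that can fit 99\% of every sample from those that must misclassify about 99\% of some sample (Theorem~\ref{thm:gap}). This holds with one proposition and one placeholder, which occurs many times. For a single formula placeholder, we determine exactly how much repetition is needed. With one occurrence, the defect is $0$, $1/2$ or $1$ and is computable in polynomial space (Theorem~\ref{thm:once}). With two occurrences, it cannot be approximated within any additive constant below $1/4$ (Theorem~\ref{thm:twice}).

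In Section~\ref{sec:refute}, we show that one can nevertheless decide whether the defect is zero. If the sketch has one formula placeholder and no other placeholder, a counting argument makes this problem PSPACE-complete (Theorem~\ref{thm:pspace}). In general, the problem is 2EXPTIME-complete, and smallest refuting samples can have triply exponentially many examples (Theorems~\ref{thm:upper} and~\ref{thm:lower}). One unknown operator, next to one repeated formula placeholder, already causes this jump. Section~\ref{sec:conclusion} discusses what remains open.

\subsubsection*{Related Work}
The closest work is that of Lutz, Neider, and Roy~\cite{LNR}. We use their definitions, and their observation that a formula placeholder can take arbitrary values on the distinct suffixes of a sample. Their results concern a given sample. So do the hardness results for learning small formulas~\cite{BNR,MFL} and the algorithms that tolerate misclassified examples~\cite{GNRTX}. Ten Cate et al.~\cite{CFOS} ask when examples characterize a complete formula. To our knowledge, the behavior of a sketch over all samples has not been studied.

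The defect is a kind of covering radius. Related quantities on words are better behaved. Meyerovitch and Young~\cite{MY} compute the covering radius of primitive sofic shifts. The joint spectral radius of max-plus matrices is uncomputable, but it can be approximated~\cite{DGM}. Sketches differ because examples with common suffixes form a tree. Our reductions start from the theorem of Condon and Lipton on probabilistic automata~\cite{CL,Rote}. The idea of letting a random branch of a tree supply the coin tosses of such an automaton is taken from work on tree automata with qualitative semantics~\cite{Berthon}. We also store bits in parities, as is done in steganography~\cite{AP}, and use a crossing gadget in the spirit of planar satisfiability~\cite{Lichtenstein}.

Finally, defect zero is a surjectivity property. Our counting argument is an elementary relative of the Garden of Eden theorem for cellular automata, and surjectivity is known to be decidable for cellular automata between sofic tree shifts~\cite{CCFS}. Our general bounds adapt standard techniques for the universality of tree automata~\cite{Seidl}. The cycles formed by suffixes correspond to primitive words, whose occurrence in regular languages is studied in~\cite{ALRSS,IKSY}. Lemma~\ref{lem:primitive} is a variant of those results.

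\section{Preliminaries}\label{sec:prelim}

\subsubsection{Words}
Let $\prop$ be a nonempty finite set of propositions and $\Sigma=2^{\prop}$. We write $W$ for the set of ultimately periodic words $uv^\omega$ over $\Sigma$, and $\sigma w$ for $w$ without its first letter. Each word in $W$ has finitely many distinct suffixes. A nonempty finite word is \emph{primitive} if it is not a power of a shorter word. This property is invariant under rotation.

The edges $w\to\sigma w$ make $W$ a graph. Each connected \emph{component} contains exactly one cycle. It consists of the $|v|$ suffixes of $v^\omega$ for a primitive word $v$, which is unique up to rotation. The other words of the component form trees attached to this cycle.

\subsubsection{LTL Sketches}
We follow~\cite{LNR}. Formulas are built from propositions with the unary operators $\neg,\X,\F,\G$ and the binary operators $\lor,\land,\U$, and have the usual semantics. Validity over $W$ coincides with validity and is PSPACE-complete~\cite{SC}.

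A \emph{sketch} may also contain placeholders of Type~0, 1 and~2, which stand for formulas, unary operators and binary operators, respectively. A \emph{completion} replaces each placeholder by an object of its type. A placeholder may occur several times, and all its occurrences are replaced in the same way. We count occurrences in the syntax tree. As in~\cite{LNR}, the size $|\varphi|$ is the number of nodes of the syntax DAG. Complexity is measured in $n=|\varphi|+|\prop|$.

\subsubsection{Probabilistic Automata}
Fix a two-letter alphabet $\Gamma$. A \emph{probabilistic automaton} $\A=(Q,q_0,\delta,F)$ has a finite set $Q$ of states, an initial state $q_0$, a nonempty set $F$ of accepting states, and a transition function $\delta\colon Q\times\Gamma\times\{0,1\}\to Q$. The last argument of $\delta$ is a fresh fair coin toss. Let $\A(u)$ be the probability of ending in $F$ after reading $u\in\Gamma^*$, and let $\val(\A)=\sup_u\A(u)$. We use the following result of Condon and Lipton~\cite{CL}. For this form, see Rote~\cite[Theorem~1, the remark after it, and Section~4]{Rote}.

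\begin{fact}\label{fact:cl}
For each fixed $0<\eta<1/2$, the following is undecidable: given $\A$ with $\val(\A)\le\eta$ or $\val(\A)\ge1-\eta$, determine which case holds.
\end{fact}

\section{Problem Formulation}\label{sec:problem}

\subsubsection{The defect}
A \emph{sample} $S$ is a map from a nonempty finite subset of $W$ to $\{0,1\}$. The words in its domain are its \emph{examples}, positive if labeled $1$ and negative otherwise. Their number is $\#S$. The \emph{defect} of a sketch $\varphi$ is
\[
\defect(\varphi)=\sup_S\ \min_{\alpha}\ \frac{\text{number of examples of $S$ that $\alpha$ misclassifies}}{\#S},
\]
where $\alpha$ ranges over the completions of $\varphi$. A sample \emph{refutes} $\varphi$ if every completion misclassifies one of its examples. Hence $\varphi$ is refutable if and only if $\defect(\varphi)>0$.

\begin{problem}[Defect approximation]
Given $\prop$ and a sketch $\varphi$, compute $\defect(\varphi)$ up to a prescribed additive error.
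\end{problem}

\begin{problem}[Sketch refutability]
Given $\prop$ and a sketch $\varphi$, decide whether some sample refutes $\varphi$.
\end{problem}

\subsubsection{Interpretations}
An \emph{interpretation} $x$ assigns an operator to each placeholder of Type~1 or~2, and an arbitrary function $W\to\{0,1\}$ to each placeholder of Type~0. The semantics of LTL then yields a function $\varphi^x\colon W\to\{0,1\}$. We write $x(w)$ for the value of the Type-0 placeholder $\hole$ on $w$. The following observation underlies~\cite[Theorem~1]{LNR}.

\begin{observation}\label{obs:free}
On a finite set of words, the functions $\varphi^x$ are exactly the functions defined by completions of $\varphi$.
\end{observation}

Indeed, only the values of the placeholders on the finitely many suffixes of these words matter. Distinct words differ at some position, so any such values are realized by LTL formulas. From now on, we use interpretations in place of completions.

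\begin{example}
Let $\prop=\{p\}$ and $m\ge2$, and let $\alpha$ define the single word $w=\{p\}^{m-1}\emptyset^\omega$. The sketch $\hole\land\neg(\alpha\land\X\G\hole)$ agrees with its placeholder everywhere except on $w$. It can produce every labeling except those that are $1$ on all $m$ suffixes of $w$. Its defect is therefore $1/m$.
\end{example}

\section{Approximating the Defect}\label{sec:approx}

\subsection{The case of one occurrence}

We begin with sketches obtained by deleting one subformula from a specification.

\begin{theorem}\label{thm:once}
Suppose that the only placeholder of $\varphi$ has Type~0 and occurs once. Then $\defect(\varphi)\in\{0,1/2,1\}$, and the defect is computable in polynomial space.
\end{theorem}

\begin{proof}
The map $x\mapsto\varphi^x$ is monotone or antitone. If the completions by $\mathit{true}$ and $\mathit{false}$ agree on some word, then all completions agree on it, and the defect is $1$. Otherwise, one of these two completions is valid and the other is unsatisfiable, so the defect is at most $1/2$.

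Write $\varphi=C_1(\cdots C_m(\hole)\cdots)$. Each $C_i$ applies one operator, whose other argument $\alpha$, if there is one, has no placeholder. We view $C_i$ as acting on functions $z\colon W\to\{0,1\}$. It acts as negation or as the identity in these cases: $\neg z$; $\alpha\land z$ with $\alpha$ valid; $\alpha\lor z$ with $\alpha$ unsatisfiable; and $\alpha\U z$ with $\alpha$ true only on words $a^\omega$ with $a\in\Sigma$. In every other case, its image misses a sample with at most two examples:
\begin{itemize}
\item For the remaining conjunctions and disjunctions, and for $z\U\alpha$, the value on some word does not depend on $z$.
\item $\X z$ has the same value on $aw$ and $a'w$.
\item If $\G z$ holds on $w$, it holds on $\sigma w$.
\item If $\alpha$ holds on a word $w\ne\sigma w$ and $\alpha\U z$ holds on $\sigma w$, then $\alpha\U z$ holds on $w$. This includes $\F z$.
\end{itemize}
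If every $C_i$ is a negation or the identity, the defect is $0$. Otherwise, the outermost exception yields a refuting sample with at most two examples, so the defect is at least $1/2$. All case distinctions are validity tests. \qed
\end{proof}

\subsection{The undecidability result}\label{sec:gap}

We now construct a sketch whose defect is essentially the value of a probabilistic automaton $\A$. The sample chooses the input of $\A$. Each coin toss is the exclusive or of a bit chosen by the sample and a bit chosen by the completion, so either side can make it fair.

Consider the tree $(\Gamma\times\{0,1\})^*$. A node lies \emph{over} $u\in\Gamma^*$ if its first components spell $u$. A \emph{pad} is a map $c$ from nodes to $\{0,1\}$. It assigns a state to every node by
\[
q_c(\varepsilon)=q_0,\qquad q_c(\nu\,(a,d))=\delta\bigl(q_c(\nu),a,c(\nu)\oplus d\bigr).
\]

\begin{lemma}\label{lem:pad}
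Let $u\in\Gamma^*$.
\begin{enumerate}
\item For a fixed node $\nu$ over $u$ and a uniformly random pad $c$, the probability that $q_c(\nu)\in F$ is $\A(u)$.
\item For a fixed pad $c$, the fraction of nodes $\nu$ over $u$ with $q_c(\nu)\in F$ is $\A(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_i$ be the prefix of $\nu$ of length $i$, and let $d_i$ be its last bit. The $i$-th toss is $c(\nu_{i-1})\oplus d_i$. In the first case, the bits $c(\nu_{i-1})$ are independent and uniform. In the second, the sequence of tosses determines $d_1,d_2,\dots$ one after another, so each sequence of tosses arises exactly once. \qed
\end{proof}

Next, we embed trees into $W$. Let $\prop=\{p\}$, and write $1$ for $\{p\}$ and $0$ for $\emptyset$. For a constant $b$ and a number $M$, encode the nodes of $\{1,\dots,b\}^*$ by
\[
\code{\varepsilon}=1\,0^\omega,\qquad \code{\nu i}=1\,0^{M+i}\code{\nu}.
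\]
The \emph{cells} of $\nu$ are the words $0^j\code{\nu}$ for $1\le j\le M$, and its \emph{test word} is $1\,0^M\code{\nu}$. All these words are distinct. For $x\colon W\to\{0,1\}$, let $x_\nu\in\{0,1\}^M$ list the values of $x$ on the cells of $\nu$, by increasing $j$.

\begin{lemma}\label{lem:local}
Let $0\le j\le M$. The words $0^j\code{\nu}$ and the test words are defined by formulas $\s{cell}_j$ and $\s{test}$ of size polynomial in $M$. Moreover, consider a property of nodes $\nu$ given by a Boolean circuit that reads the first $j$ bits of $x_\nu$, the last two indices of $\nu$, and the cells of its parent and grandparent, with default values where these do not exist. In time polynomial in $M$ and the circuit, one can construct sketches that express, on $0^j\code{\nu}$,
\begin{enumerate}
\item that $\nu$ has the property;
\item that $\nu$ and all its ancestors have the property.
\end{enumerate}
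\end{lemma}

\begin{proof}
Let $\s{root}=p\land\X\G\neg p$, and let $\s{start}_i$ say that the word begins with $1\,0^{M+i}\,1$. The words $\code{\nu}$ are defined by
\[
\s{node}=p\land\F\,\s{root}\land\G\bigl(p\to\s{root}\lor\textstyle\bigvee_i\s{start}_i\bigr).
\]
Put $\s{cell}_j=\X^j\s{node}\land\bigwedge_{t<j}\X^t\neg p$ and $\s{test}=p\land\X\,\s{cell}_M$. Using $\s{root}$ and $\s{start}_i$, distinguish the constantly many cases for the last two indices. In each case, every cell that the circuit reads is given by $\X^t\hole$ for a known $t=O(M)$. Copying the circuit into the syntax DAG gives a sketch $\chi$ for the first statement. The second is $\G(\s{cell}_j\to\chi)$. \qed
\end{proof}

With one placeholder, the cells that store the run of $\A$ may themselves be examples. We therefore store each bit as the parity of many cells, so that storing it disturbs few labels.

\begin{lemma}\label{lem:reduction}
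From $\A$ and $L\ge1$, one can compute a sketch $\varphi$ over one proposition, whose only placeholder has Type~0, such that
\[
\val(\A)\le\defect(\varphi)\le\max\{\val(\A),1/L\}.
\]
\end{lemma}

\begin{proof}
Identify $\Gamma\times\{0,1\}$ with $\{1,\dots,4\}$, encode $Q\times\{0,1\}$ injectively by $m$ bits, and let $M=mL$. Split the cells of each node into $m$ groups of size $L$. A node \emph{stores} $(q,e)$ if the parities of $x$ on its groups encode this pair. The root is \emph{correct} if it stores a pair with state $q_0$. A node $\nu\,(a,d)$ is correct if $\nu$ stores some $(q,e)$ and the node itself stores a pair with state $\delta(q,a,e\oplus d)$.

By Lemma~\ref{lem:local}, some sketch $\s{ok}$ says, on the test word of $\nu$, that $\nu$ and all its ancestors are correct and that the state stored at $\nu$ is not in $F$. Let
\[
\varphi=\hole\land(\s{test}\to\s{ok}).
\]

For the lower bound, fix $u$ and label the test words of all nodes over $u$ as positive. Given $x$, let $c(\nu)$ be the bit $e$ stored at $\nu$, or $0$ if $\nu$ stores no pair. If the test word of $\nu$ is accepted, then $\nu$ stores the state $q_c(\nu)$, and so $q_c(\nu)\notin F$. By Lemma~\ref{lem:pad}(2), at least a fraction $\A(u)$ of the examples is misclassified.

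For the upper bound, extend a given sample to a function $y\colon W\to\{0,1\}$. Choose a random pad $c$, and choose one cell uniformly from each group. Only finitely many of these choices matter. Let $x$ equal $y$ except on the chosen cells, which are set so that each node $\nu$ stores $(q_c(\nu),c(\nu))$. All nodes are then correct. A cell is misclassified with probability at most $1/L$. By Lemma~\ref{lem:pad}(1), a test word is misclassified with probability at most $\val(\A)$. No other word is misclassified. The bound therefore holds in expectation, and so it holds for some $x$. \qed
\end{proof}

Taking $L\ge1/\eta$ and applying Fact~\ref{fact:cl} gives our main result.

\begin{theorem}\label{thm:gap}
Fix $0<\eta<1/2$. Given a sketch whose defect is at most $\eta$ or at least $1-\eta$, it is undecidable which case holds. This remains true for sketches over one proposition whose only placeholder is a repeated Type-0 placeholder.
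\end{theorem}

\subsection{The case of two occurrences}

The sketch above mentions its placeholder many times. We now reduce this to one positive and one negative occurrence. The examples will spell out a list of clauses, and each occurrence will fetch the literals of one sign. Our way of fetching literals preserves their order, so we first describe the run of $\A$ by clauses that do not cross.

\subsubsection{Ordered clauses}
A \emph{row} is a finite sequence of Boolean variables. A \emph{stage} reads an old row and produces a new row. It is a nonempty list of clauses $I\Rightarrow J$, where $I$ is an interval of the old row and $J$ is an interval of the new row. Either may be empty. The clause holds if a variable in $I$ is false or a variable in $J$ is true. A stage is \emph{ordered} if the following holds for its list of left sides and for its list of right sides: after merging equal neighbors and then dropping empty intervals, the intervals are disjoint and appear from left to right.

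Two adjacent variables can be exchanged by three ordered stages. We number the relevant variables of each row from $1$, and copy all other variables by clauses $i\Rightarrow i$:
\begin{align*}
&1\Rightarrow1,\quad 1\Rightarrow\{2,3\},\quad 2\Rightarrow\{2,3\},\quad 2\Rightarrow4;\\
&1\Rightarrow1,\quad 2\Rightarrow2,\quad 2\Rightarrow3,\quad 3\Rightarrow4,\quad 3\Rightarrow5,\quad 4\Rightarrow6;\\
&\{1,2\}\Rightarrow\emptyset,\quad 3\Rightarrow1,\quad 4\Rightarrow2,\quad \{5,6\}\Rightarrow\emptyset.
\end{align*}
Call the four rows $A,B,C,D$. If all clauses hold and $A_1$ is true, we obtain $B_1$, $C_1$, $\neg C_2$, $\neg B_2$, $B_3$, $C_4$ and $D_2$ in turn. Symmetrically, $A_2$ implies $D_1$. Conversely, the clauses are satisfied by the all-zero rows, by $(10,1010,100110,01)$, and by $(01,0101,011001,10)$.

A \emph{main row} has a variable for each pair in $Q\times\{0,1\}$, in lexicographic order. Let $[q]$ be the interval $\{(q,0),(q,1)\}$. For $(a,d)\in\Gamma\times\{0,1\}$, we define a \emph{program} $\pi_{a,d}$, a sequence of ordered stages from one main row to another. It first copies the row. It then sorts the variables $(q,e)$ by the value of $\delta(q,a,e\oplus d)$, using exchanges. Its last stage has the clauses $(q,e)\Rightarrow[\delta(q,a,e\oplus d)]$, and is ordered because of the sorting. Writing $q'=\delta(q,a,e\oplus d)$, we have two properties.
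\begin{description}
\item[Soundness.] If all clauses hold and $(q,e)$ is true in the first row, then a variable of $[q']$ is true in the last row.
\item[Completeness.] If $(q,e)$ is the only true variable of the first row, all clauses can be satisfied with any prescribed variable of $[q']$ as the only true variable of the last row.
\end{description}
The \emph{test program} copies a main row and then applies the clauses $(q,e)\Rightarrow\emptyset$ for all $q\in F$ and $e\in\{0,1\}$. The \emph{start stage} produces a main row by the clause $\emptyset\Rightarrow[q_0]$. By repeating last clauses, we give all stages the same number $H$ of clauses.

\subsubsection{The encoding}
We use the letters $\s{var}$, $\s{cl}$, $\s{end}^+$, $\s{port}$, $\s{end}^-$, $\s{relay}$, $\$$ and $\#$, and a tag for each of the five programs. Four propositions suffice for these thirteen letters. Each letter also denotes the formula that tests for it.

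The \emph{zone} of a row is the following finite word. Write $\s{var}$ for each variable. Go through the maximal runs of equal right sides $J$ in the stage producing the row. For each run, insert one $\s{cl}$ per clause before $J$ and one $\s{end}^+$ after $J$. If $J$ is empty, put these letters side by side, between those of the neighboring runs. Insert $\s{port}$ and $\s{end}^-$ in the same way for the left sides of the stage reading the row, if there is one. Finally, append $H$ letters $\s{relay}$.

Since the stages are ordered, the variables between the $h$-th $\s{cl}$ and the next $\s{end}^+$ form the $h$-th right side. Likewise, those between the $h$-th $\s{port}$ and the next $\s{end}^-$ form the $h$-th left side. All programs begin by copying, so the zone of a main row does not depend on which program reads it.

The \emph{block} of a program consists of $\$$, the zones of the rows it produces from last to first, and its tag. Let $B_{a,d}$ and $B_{\mathrm{test}}$ be these blocks, and let $Z_0$ be the zone of the row produced by the start stage. In this subsection, we encode nodes by
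\[
\code{\varepsilon}=\$\,Z_0\,\#^\omega,\qquad\code{\nu\,(a,d)}=B_{a,d}\code{\nu},
\]
and the test word of $\nu$ is $B_{\mathrm{test}}\code{\nu}$. The first zone of $\code{\nu}$ holds the \emph{row of $\nu$}. The value of a variable is the value of $x$ on the suffix starting at its letter $\s{var}$. Because of the tags, variables in different blocks of the tree correspond to different suffixes.

Let $\s{in}$ be a formula without placeholders that defines the suffixes of test words other than $\#^\omega$. Such a formula can be computed. The words $\code{\nu}$ are defined as in Lemma~\ref{lem:local}, with $\$$ in the role of $p$. The required words consist of a suffix of a block followed by some $\code{\nu}$, or of a nonempty suffix of $Z_0$ followed by $\#^\omega$.

\subsubsection{The sketch}
Let $N_\mu z=\X(\neg\mu\U(\mu\land z))$, which evaluates $z$ at the next position satisfying $\mu$. Define
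\begin{align*}
\s{pos}&=(\s{in}\land\neg\s{end}^+)\U\bigl((\s{var}\lor\neg\s{in})\land\hole\bigr),\\
\s{neg}&=N_{\s{cl}\lor\s{relay}}^H\,N_{\s{relay}\lor\s{port}}^H\bigl(\neg\s{end}^-\U(\s{var}\land\neg\hole)\bigr),\\
\chi&=(\s{in}\land\neg\s{cl})\lor\s{pos}\lor(\s{in}\land\s{neg}),\\
\psi&=\neg(\s{in}\U\neg\chi).
\end{align*}
The placeholder occurs exactly twice in $\psi$.

\begin{lemma}\label{lem:twice}
We have $\val(\A)\le\defect(\psi)\le(1+\val(\A))/2$. If $\hole'$ is a second Type-0 placeholder, then $\psi'=\hole'\land(\s{in}\to\psi)$ has defect exactly $\val(\A)$.
\end{lemma}

\begin{proof}
If $w$ does not satisfy $\s{in}$, then $\psi^x(w)=\chi^x(w)=x(w)$. Now consider the $h$-th $\s{cl}$ of a zone in a test word, with clause $I\Rightarrow J$. There, $\s{pos}$ says that a variable of $J$ is true. The first $H$ jumps of $\s{neg}$ lead to the $h$-th $\s{relay}$ of the zone, and the next $H$ jumps lead to the $h$-th $\s{port}$ of the following zone. So $\s{neg}$ says that a variable of $I$ is false. This is also right in $Z_0$, where $I=\emptyset$ and the jumps fail. Hence, if $w$ satisfies $\s{in}$ or is $\#^\omega$, then
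\begin{equation}\label{eq:meaning}
\psi^x(w)=1\iff x(\#^\omega)=1\text{ and all clauses whose $\s{cl}$ lies in $w$ hold.}
\end{equation}

For the lower bounds, label the test words of all nodes over $u$ as positive. Given $x$, define a pad $c$ starting from the root: choose $c(\nu)$ so that $(q_c(\nu),c(\nu))$ is true in the row of $\nu$ if this is possible, and arbitrarily otherwise. Suppose that $\psi$ or $\psi'$ accepts the test word of $\nu$. By~\eqref{eq:meaning}, the start clause and soundness, the choice was possible along the whole path to $\nu$. The test program then gives $q_c(\nu)\notin F$. By Lemma~\ref{lem:pad}(2), the error is at least $\A(u)$.

For the upper bounds, extend a sample to $y\colon W\to\{0,1\}$ and choose a random pad $c$. By completeness, we can set the variables so that $(q_c(\nu),c(\nu))$ is the only true variable in the row of each $\nu$, and so that all clauses in the test word of $\nu$ hold unless $q_c(\nu)\in F$. By Lemma~\ref{lem:pad}(1), the clauses in any given suffix of a test word then hold with probability at least $1-\val(\A)$.

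For $\psi'$, set $x(\#^\omega)=1$ and interpret $\hole'$ by $y$. Each example is misclassified with probability at most $\val(\A)$. For $\psi$, let $x(\#^\omega)$ be an independent fair bit, and let $x=y$ on all other words that violate $\s{in}$. These other words are classified correctly. By~\eqref{eq:meaning}, each remaining example is classified correctly with probability at least $(1-\val(\A))/2$. Taking expectations proves both bounds. \qed
\end{proof}

Together with Fact~\ref{fact:cl}, this shows that Theorem~\ref{thm:once} cannot be extended to two occurrences.

\begin{theorem}\label{thm:twice}
Fix $0<\eta<1/4$ and four propositions. It is undecidable to distinguish
\begin{enumerate}
\item defect at most $1/2+\eta$ from defect at least $1-\eta$, for sketches whose only placeholder has Type~0 and occurs twice;
\item defect at most $\eta$ from defect at least $1-\eta$, for sketches whose only placeholders are two of Type~0, with three occurrences in total.
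\end{enumerate}
\end{theorem}

\begin{remark}
Our upper bounds on the defect hold for all samples, while the lower bounds use only positive examples. Theorems~\ref{thm:gap} and~\ref{thm:twice} therefore remain true if the defect is taken over positive samples only. In particular, they remain true if it is taken over the samples consistent with a given intended specification, since this specification can be $\mathit{true}$.
\end{remark}

\section{Existence of a Refuting Sample}\label{sec:refute}

We now decide whether the defect is zero. A sketch without Type-0 placeholders is always refutable, because each of its finitely many completions can be contradicted on a word of its own. For the other sketches, we need two preparations.

\subsection{Columns and primitive words}

We read the tables of~\cite{LNR} column by column. Let $\Theta$ be the set of \emph{operator choices} for the placeholders of Type~1 and~2, so $1\le|\Theta|\le4^n$. A \emph{column} $s$ consists of an operator choice and a truth value for each node of the syntax DAG. We write $s\to_a s'$ if both columns have the same operator choice and, under this choice, they obey the expansion laws of LTL. That is, propositions in $s$ agree with the letter $a$, Boolean nodes in $s$ agree with their children, and
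\begin{align*}
s(\X\beta)&=s'(\beta),& s(\alpha\U\beta)&=s(\beta)\lor\bigl(s(\alpha)\land s'(\alpha\U\beta)\bigr),\\
s(\F\beta)&=s(\beta)\lor s'(\F\beta),& s(\G\beta)&=s(\beta)\land s'(\G\beta).
\end{align*}
Type-0 placeholders are unconstrained. For all $a$ and $s'$, some $s$ satisfies $s\to_a s'$.

A cycle of columns is \emph{fair} if it meets the following conditions. For each node $\alpha\U\beta$ or $\F\beta$, some column makes the node false or $\beta$ true. For each node $\G\beta$, some column makes the node true or $\beta$ false.

\begin{observation}\label{obs:columns}
Let $E\subseteq W$ be finite and closed under suffixes. Columns $(s_w)_{w\in E}$ with a common operator choice are the truth values of an interpretation if and only if $s_{aw}\to_a s_w$ for all $aw\in E$ and each cycle in $E$ is fair.
\end{observation}

This follows by induction on the sketch. On a cycle, the law for $\alpha\U\beta$ has a unique solution, which meets the fairness condition, unless $\alpha\land\neg\beta$ holds throughout. In that case, the solutions are the two constants, and fairness selects the correct one. The operators $\F$ and $\G$ are analogous, and off the cycles the laws determine all values.

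Only primitive words describe the cycles of $W$. A word $v$ of length $\ell$ is primitive if and only if, for each prime $\pi$ dividing $\ell$, there are two positions at distance $\ell/\pi$ with different letters. We call such a list of at most $2\log_2\ell$ positions, together with their letters, a \emph{certificate}.

\begin{lemma}\label{lem:primitive}
Let $\mathcal B$ be a nondeterministic finite automaton over $\Sigma$ with $k\ge2$ states, and let $r\ge1$.
\begin{enumerate}
\item If $\mathcal B$ accepts a primitive word longer than $k$, it accepts primitive words of $r$ different lengths, all in $O(k^3+kr)$.
\item In time $(kr|\Sigma|)^{O(\log kr)}$, one can list accepted primitive words from $r$ different rotation classes, or from all such classes if there are fewer than $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write the word as $uzw$, where $z$ labels a loop of an accepting run and $1\le|z|\le k$. Let $z$ be a power of the primitive word $\rho$. Since $wu$ is nonempty and $zwu$ is primitive, $wu\notin\rho^*$. The language $\rho^*$ has a deterministic automaton with at most $k+1$ states. Removing loops in its product with $\mathcal B$, we may assume $|u|,|w|<k(k+1)$, while $t=wu\notin\rho^*$ and all words $uz^iw$ are still accepted.

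Let $i\ge|t|+2$, and suppose $z^it=y^e$ with $y$ primitive and $e\ge2$. The prefix $z^i$ has periods $|y|$ and $|\rho|$, and
\[
|y|+|\rho|\le(i|z|+|t|)/2+|z|\le i|z|.
\]
By the theorem of Fine and Wilf~\cite{FW}, a word with two periods whose sum is at most its length also has their greatest common divisor as a period. Hence $y=\rho$ and $t\in\rho^*$, a contradiction. So $uz^iw$ is primitive for all $i\ge|t|+2$.

(2) Consider each length $\ell$ up to the bound in (1), which we take to be at least $k$, and each possible certificate. Enumerate the accepted words of length $\ell$ that match the certificate, with polynomial delay, and stop after $r\ell$ words. If fewer than $r$ rotation classes are found in total, then no enumeration was stopped, and by (1) no longer primitive word is accepted. \qed
\end{proof}

\subsection{The decision procedure for one placeholder}

With a single placeholder, an interpretation has exactly one free bit for each label that it has to produce. This lets us replace surjectivity by injectivity.

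\begin{lemma}\label{lem:eden}
Suppose that the only placeholder of $\varphi$ has Type~0. Then $\varphi$ is refutable if and only if there are a word $w$ and interpretations $x,x'$ that differ on a suffix of $w$, such that $\varphi^x$ and $\varphi^{x'}$ agree on all suffixes of $w$. In this case, some labeling of the suffixes of $w$ refutes $\varphi$.
\end{lemma}

\begin{proof}
For each finite set $E$ closed under suffixes, $x\mapsto\varphi^x$ induces a map $f_E\colon\{0,1\}^E\to\{0,1\}^E$. The sketch is refutable if and only if some $f_E$ is not surjective, that is, not injective. If $x$ and $x'$ have the same image and differ on $w\in E$, then they also witness non-injectivity for the set of suffixes of $w$. \qed
\end{proof}

\begin{theorem}\label{thm:pspace}
For sketches whose only placeholder has Type~0, with any number of occurrences, refutability is PSPACE-complete. Every refutable sketch of this kind is refuted by $2^{O(n)}$ examples, all of which are suffixes of one word.
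\end{theorem}

\begin{proof}
Write the word of Lemma~\ref{lem:eden} as $uv^\omega$, where $v$ is primitive and $u$ is empty or ends in a different letter than $v$. For any such $u$ and $v$, the first $|uv|$ suffixes are distinct. By Observation~\ref{obs:columns}, a witness consists of two paths of columns over $u$, each followed by a fair cycle over $v$. The two must agree everywhere on the root of $\varphi$ and differ somewhere on the placeholder.

Fix the two columns at $v^\omega$, the last letters of $u$ and $v$, and which of the two parts contains a difference. The suitable words $u$ and, apart from primitivity, the suitable words $v$ are then accepted by automata with $2^{O(n)}$ states. By Lemma~\ref{lem:primitive}(1), we may assume $|uv|=2^{O(n)}$. A nondeterministic algorithm guesses $|u|$, $|v|$ and a certificate for $v$. It then guesses and checks the letters and columns one at a time. This takes polynomial space.

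For hardness, let $\alpha$ be a formula. Then $\hole\land\alpha$ is refutable if and only if $\alpha$ is not valid. \qed
\end{proof}

\subsection{The general decision procedure}

We first summarize the trees of a component, then its cycle, and finally combine components.

\subsubsection{Trees}
Let $C$ be the set of all columns. For $\lambda\in\{0,1\}$, let $C_\lambda$ contain those that give the root of $\varphi$ the value $\lambda$, and let $C_\bot=C$. For $Z\subseteq C$, put
\[
Z\cdot a=\{s'\mid s\to_a s'\text{ for some }s\in Z\}.
\]
Note that $C\cdot a=C$. Given a sample $S$, write $S(w)=\bot$ if $w$ is not an example. For $w$ off the cycles, let $Z(w)=C$ if $w$ is not a suffix of an example, and otherwise let
\begin{equation}\label{eq:Z}
Z(w)=C_{S(w)}\cap\bigcap_{a\in\Sigma}Z(aw)\cdot a.
\end{equation}
By induction, $Z(w)$ contains exactly the columns at $w$ that can be extended to all examples ending in $w$, in agreement with their labels and the expansion laws. If $w$ lies on a cycle and $bw$ is its predecessor there, define $Y(w)$ by the right side of~\eqref{eq:Z} with the letter $b$ omitted.

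The trees above different words $aw$ are disjoint and can be labeled independently. Hence the possible values of $Z(w)$ form the least family $\mathcal Z$ that contains $C$ and is closed under the operation in~\eqref{eq:Z}. This family does not depend on $w$. It is reached after at most $2^{|C|}$ rounds, so each member is realized by a labeled tree of at most this height. It determines the family $\mathcal Y_b$ of possible values of $Y(w)$. Processing one letter at a time and keeping the partial intersections, we compute all these families in doubly exponential time.

\subsubsection{Cycles}
Say that $S$ \emph{refutes} $\theta\in\Theta$ if no interpretation with operator choice $\theta$ fits $S$. By Observation~\ref{obs:columns}, this happens if and only if, in some component, no fair cycle of columns with choice $\theta$ passes through the sets $Y(w)$.

We construct an automaton $\mathcal B$ that reads $v=a_1\cdots a_\ell$ and guesses sets $Y_i\in\mathcal Y_{a_i}$. After $i$ letters, its state is the set of all triples $(s_0,s_i,K)$ for which there is a path $s_0\to_{a_1}\cdots\to_{a_i}s_i$ that has $s_j\in Y_j$ for $1\le j\le i$ and meets the set $K$ of fairness conditions. There are $2^{2^{O(n)}}$ states. Let $\mathcal B_\theta$ accept if its final state has no triple $(s,s,K)$ in which $s$ has choice $\theta$ and $K$ contains all fairness conditions for $\theta$.

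A primitive word $v$ is accepted by $\mathcal B_\theta$ if and only if $\theta$ can be refuted within the component of $v^\omega$. More generally, the states that $\mathcal B$ reaches on $v$ tell us which subsets of $\Theta$ can be refuted by one sample in this component.

\subsubsection{Components}
A refuting sample must refute every operator choice, and different choices may need different components. It remains to find a short list of components that suffices.

\begin{theorem}\label{thm:upper}
Refutability is in 2EXPTIME. Every refutable sketch is refuted by a sample with at most $2^{2^{2^{O(n)}}}$ examples.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:primitive}(2) to each $\mathcal B_\theta$ with $r=|\Theta|$. In doubly exponential time, we obtain a list of components in which $\theta$ can be refuted. Either the list has $r$ entries, or it is shorter and contains all such components.

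We claim that if a sample $S$ refutes $\varphi$, then so does a sample within the listed components. For each $\theta$ with a short list, keep the part of $S$ in one component where $\theta$ is refuted. This component is listed. Then treat the other choices $\theta$ in turn. Fewer than $r$ components have been used so far, so the list of $\theta$ has an unused one, in which we refute $\theta$. This proves the claim.

The algorithm goes through the at most $r^2$ distinct listed components. It maintains the family of subsets of $\Theta$ that can be refuted using the components seen so far, and accepts if $\Theta$ enters this family. This takes doubly exponential time. The listed cycles have doubly exponential length and the trees have doubly exponential height, which gives the bound on the sample. \qed
\end{proof}

\subsection{The lower bound}

We now show that one additional free bit destroys the saving of Lemma~\ref{lem:eden}. The bit is used to predict that the next labels are all $0$. While this prediction is right, the corresponding values of the placeholder are not needed to produce labels. They can store a step of a computation and the next prediction.

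A \emph{tracker} has states $Q=\{0,1\}^k$, an initial state $q_0$, labels $\Omega=\{0,1\}^g$, and a relation $\Delta\subseteq Q\times\Omega\times\{1,2\}\times Q$ given by a Boolean circuit. Let $T\subseteq\{1,2\}^*$ be finite, nonempty and closed under prefixes, and let $\tau\colon T\to\Omega$. A run starts at $(\varepsilon,q_0)$. From $(\nu,q)$ with $\nu\in T$, it may move to $(\nu i,q')$ if $(q,\tau(\nu),i,q')\in\Delta$. We call $(T,\tau)$ a \emph{trap} if no run leaves $T$.

\begin{lemma}\label{lem:trap}
Deciding whether a tracker has a trap is 2EXPTIME-hard. Moreover, there are trackers of size polynomial in $m$ that have traps, but only traps with at least $2^{2^{2^m}}$ nodes.
\end{lemma}

\begin{proof}
Alternating exponential space equals 2EXPTIME~\cite{CKS}. We use machines in the following standard form. Configurations are words of a fixed exponential length $N$. In each round, the existential player picks $e\in\{1,2\}$, and then the universal player picks $i\in\{1,2\}$. Symbol $j$ of the next configuration is determined by $e$, $i$ and the current symbols $j-1$, $j$ and $j+1$. The input is accepted if the existential player can force an accepting configuration.

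In each round, the tracker reads $N$ tape symbols, always moving to child~$1$. It then reads a choice $e$ and moves to either child $i$. It has a state $\top$ in which it can always move on, and it enters $\top$ when a label has the wrong kind or a comparison fails. In the first round, it compares the symbols with the initial configuration. In every round, it guesses a position $j$, remembers the three symbols around it, and compares symbol $j$ of the next round with the value that they determine. If the configuration just read is accepting and the tracker is not in $\top$, it has no move at the end of the round. The states have polynomially many bits, and a circuit for $\Delta$ is computable in polynomial time.

The finite tree of plays of a winning strategy is a trap. Conversely, no run in a trap enters $\top$. By induction on the rounds, for every sequence of universal choices, the corresponding rounds lie in $T$ and spell the true configurations until an accepting one is reached. As $T$ is finite, one is always reached. So the labels $e$ form a winning strategy, and $T$ has a separate node for each of its plays.

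For the second statement, take a machine that ignores all choices and accepts after running through all values of a counter with $2^m$ bits. \qed
\end{proof}

\begin{lemma}\label{lem:bit}
Given a tracker and $t\in\{0,1,2\}$, one can construct in polynomial time a sketch over one proposition, with one Type-0 placeholder and one further placeholder of Type~$t$, such that:
\begin{enumerate}
\item if the tracker has a trap, the sketch is refutable;
\item if $S$ refutes the sketch, the tracker has a trap with at most $\#S$ nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
Depending on $t$, let $\s{bit}$ be the sketch $\F\G\hole'$, or $\hole^1\,\mathit{false}$, or $\mathit{true}\mathbin{\hole^2}\mathit{false}$. It has a single value on all words ending in $0^\omega$, and both values can be obtained. We use it as an extra input to the circuits of Lemma~\ref{lem:local}.

Use the encoding of Section~\ref{sec:gap} with $b=2$, $K=g+k+2$ and $M=K+g$. The first $K$ bits of a vector in $\{0,1\}^M$ are its \emph{head}. We read the head of $x_\nu$ as a tuple
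\[
(\gamma_\nu,i_\nu,q_\nu,e_\nu)\in\Omega\times\{1,2\}\times Q\times\{0,1\}.
\]
The children of $\nu$ have \emph{state} $q_\nu$ and \emph{mode} $e_\nu$. The root has state $q_0$ and mode $\s{bit}$. A node $\nu$ with state $q$ \emph{continues} if its mode is $1$ and $(q,\gamma_\nu,i_\nu,q_\nu)\in\Delta$. The root is \emph{active}, and $\nu i$ is active if $\nu$ is active, $\nu$ continues, and $i=i_\nu$.

The sketch agrees with $x$ except on the cells of active nodes. On the cells of an active node $\nu$, its values are as follows:
\begin{itemize}
\item In mode $0$, they are $x_\nu$, except that the $K$-th value is $1$ if the head of $x_\nu$ is $0^K$.
\item In mode $1$, they are $0^K\gamma_\nu$ if $\nu$ continues, and $0^{K-1}1\,0^g$ otherwise.
\end{itemize}
Given the state and mode, the $j$-th value depends only on the first $j$ bits of $x_\nu$. Activity is expressed by Lemma~\ref{lem:local}(2) with $j=0$. So Lemma~\ref{lem:local} provides this sketch in polynomial time. An active node produces the head $0^K$ if and only if it continues.

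(1) Given a trap $(T,\tau)$, label the cells of each $\nu\in T$ by $0^K\tau(\nu)$. If an interpretation fits this sample, each active node of $T$ continues with $\gamma_\nu=\tau(\nu)$. The active nodes then form a run that leaves the finite set $T$, a contradiction.

(2) Extend $S$ to $y\colon W\to\{0,1\}$ by the value $1$. Let $T$ consist of the nodes $\nu$ such that $y$ has head $0^K$ at $\nu$ and at all its ancestors. Let $\tau(\nu)$ be the last $g$ bits of $y_\nu$. Each node of $T$ has an example among its cells, so $|T|\le\#S$.

Suppose that $T$ is empty or that $(T,\tau)$ is not a trap. Then some run visits nodes $\nu_0,\dots,\nu_h$ of which exactly the last lies outside $T$. The head of $y_{\nu_h}$ is not $0^K$. Let $x$ equal $y$ except on the heads of $\nu_0,\dots,\nu_{h-1}$, where it records the moves of the run. Choose $\s{bit}$ and the bits $e_\nu$ so that these nodes have mode $1$ and $\nu_h$ has mode $0$. The active nodes are exactly $\nu_0,\dots,\nu_h$, and the sketch evaluates to $y$ everywhere. This contradicts the assumption that $S$ refutes it. \qed
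\end{proof}

Combining Lemmas~\ref{lem:trap} and~\ref{lem:bit} with Theorem~\ref{thm:upper} settles the complexity.

\begin{theorem}\label{thm:lower}
Refutability is 2EXPTIME-complete. Hardness holds over one proposition, with one Type-0 placeholder and one further placeholder of any prescribed type, both of which may be repeated. There are refutable sketches of this form and of size polynomial in $m$ whose refuting samples all have at least $2^{2^{2^m}}$ examples.
\end{theorem}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have measured how much an LTL sketch commits to by the fraction of mistakes that it can force. One can decide whether a sketch ever forces a mistake, and we have determined the complexity of doing so. Once placeholders may be repeated, however, one cannot tell a sketch that fits almost all of every sample from one that fails on almost all of some sample.

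Our undecidability and 2EXPTIME-hardness proofs use repeated placeholders. We leave open whether the defect can be approximated for sketches with several placeholders that each occur once, and whether refutability is easier for them. We also do not know whether one placeholder with two occurrences suffices for the full gap of Theorem~\ref{thm:gap}.

\end{document}
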